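# The Order of Phase-Type Fits for Randomized Load Balancing Models: Sharp Bounds for Two Classes of Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many phases a phase-type (PH) fit of the service time needs in order to reproduce the mean-field fixed point of the FCFS supermarket model with $d\ge2$ choices to accuracy $\varepsilon$. At a fixed load below one, the answer is $\frac12\log_d\log(1/\varepsilon)+O(1)$ for a class of exponential mixtures that contains the gamma and Weibull laws of shape below one. It is $\Theta((\log\log(1/\varepsilon))^4)$ for densities that are supported on a compact interval and lie between two positive constants there. For the latter class, we then ask for a single fit that serves all loads up to a given $\rho_0<1$. We show that $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ moments are necessary and sufficient to guarantee this, and that the least number of phases has the order of the fourth power of that quantity. The main step is to prove that matching $r$ moments of such a density takes $\Theta(r^4)$ phases. All lower bounds allow arbitrary PH representations, including cyclic ones.

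## 1 Introduction

Large data centers often assign a job by probing a few servers and choosing the shortest queue. Job sizes in these systems are seldom exponential. A common way to evaluate such a system is to replace the job size distribution by a PH distribution and solve the resulting Markov model. Since the cost of the computation grows with the number of phases, one wants to know how small that number can be.

The supermarket model with exponential service was solved by Vvedenskaya, Dobrushin and Karpelevich [20] and by Mitzenmacher [16]. General service times were treated by Bramson, Lu and Prabhakar [4, 5] and by Agarwal and Ramanan [1]. Li, Lui and Wang [15] considered PH service times and asked how many moments are needed to compute the fixed point or the expected sojourn time accurately. They proposed the order-two, three-moment fit of Telek and Heindl [19]. The literature on fitting includes minimal acyclic fits of three moments [3]; Erlang mixtures [6, 11]; hyper-exponential fits [8]; numerical fits of many moments [18]; and inequalities between the order and the moments [2, 9, 17, 21]. We know of no earlier matching bounds on the order of a fit, either for the supermarket model or for a growing number of moments of a bounded law.

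Our aim is to find how far the fit of [15] can be improved, for two classes of laws.

- **Class E.** The law is a mixture of exponential distributions with random mean $\xi>0$. The law of $\xi$ dominates a positive multiple of Lebesgue measure on some interval, and the tail of the service time is $O(\exp(-t^c))$ for some $c>0$. Examples are the gamma and Weibull laws of shape below one.
- **Class B.** The law has a density that vanishes outside an interval $[a,b]\subset[0,\infty)$ and lies between two positive constants on it. Examples are the uniform and bounded Pareto laws.

Put $R(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The table lists our results. The constants depend on the law, on $d$, and on the load or on $\rho_0<1$.

| Class | Quantity to be reproduced | Least PH order | Theorem |
|---|---|---|---|
| E | fixed point at one load | $\frac12\log_d\log(1/\varepsilon)+O(1)$ | 2 |
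| B | first $r$ moments | $\Theta(r^4)$ | 3 |
| B | fixed point at one load | $\Theta((\log\log(1/\varepsilon))^4)$ | 4 |
| B | fixed point, or mean waiting time in relative error, at all loads in $(0,\rho_0]$ | $\Theta(R(\varepsilon)^4)$ | 5 |

In the last case the number of moments needed is $\Theta(R(\varepsilon))$, which answers the question of [15] in this setting. Thus, for Class B, moment matching is optimal up to a constant factor when one fit must serve the whole range of loads. When the load is known, far fewer phases suffice.

Section 2 describes the fixed point. Section 3 relates it to an interpolation problem and solves that problem for Class E. Section 4 finds the cost of matching moments, and Section 5 derives the rates for Class B. Section 6 gives examples, and Section 7 concludes.

## 2 Supermarket Model

In this section, we write down the fixed point equations and collect the estimates used later.

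Customers arrive at $n$ FCFS servers in a Poisson stream of rate $n\rho$, where $0<\rho<1$. Each joins the shortest of $d\ge2$ uniformly sampled queues, with ties broken at random. A *service distribution* is a law $G$ on $(0,\infty)$ with mean one. We write $\bar G$ for its tail, $\hat G$ for its Laplace transform and $M_j(G)$ for its $j$th moment. A PH distribution of order $m$ is the absorption time of a Markov chain with $m$ transient states, initial probability vector $\alpha$ and subgenerator $T$. The positive constants $c,C$ may change from line to line and never depend on the fit.

Let $s_k$ be the fraction of queues with at least $k$ customers. A queue of length $k\ge1$ receives customers at rate
$$\lambda_k=\rho\sum_{i=0}^{d-1}s_k^is_{k+1}^{d-1-i},\qquad \rho s_k^{d-1}\le\lambda_k\le d\rho s_k^{d-1}.\tag{1}$$
During one service, the queue length is a pure birth process with these rates. The probability $v_k(t)$ that it is at least $k$ at service age $t$ satisfies
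$$v_1\equiv1,\qquad v_{k+1}'=\lambda_k(v_k-v_{k+1}),\qquad v_{k+1}(0)=s_{k+1}^d.\tag{2}$$
A *fixed point* is a nonincreasing sequence in $[0,1]$ such that
$$s_k=\rho\int_0^\infty v_k(t)\bar G(t)\,dt,\qquad k\ge1.\tag{3}$$
These are the invariant state equations of [1, Theorem 3.3]. In particular $s_1=\rho$. By Little's law, the mean waiting time is $W_G=\rho^{-1}\sum_{k\ge2}s_k$, and the expected sojourn time is $1+W_G$.

Put $w_k=v_k-v_{k+1}\ge0$. Then $w_k'=-\lambda_kw_k+\lambda_{k-1}w_{k-1}$, where the last term is absent for $k=1$. Since $w_1(0)\ge1-\rho$ and $\lambda_k\le d$, induction gives
$$w_k(t)\ge(1-\rho)\lambda_1\cdots\lambda_{k-1}\,e^{-dt}\frac{t^{k-1}}{(k-1)!}.\tag{4}$$

**Proposition 1.** *Every service distribution has a unique fixed point. It decreases strictly to zero and is characterized by $s_1=\rho$ and*
$$\int v_{k+1}\,dG=s_k^d,\qquad k\ge1.\tag{5}$$

**Proof.** Suppose $s_1>\dots>s_k>0$ satisfy (3), and regard $x=s_{k+1}\in[0,s_k]$ as unknown. Integration by parts and the identity $\lambda_k(s_k-x)=\rho(s_k^d-x^d)$ give
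$$\Psi_k(x):=\int v_{k+1}\,dG-s_k^d=\frac{\lambda_k}{\rho}\Big(x-\rho\int v_{k+1}\bar G\,dt\Big).$$
Thus the next equation in (3) is equivalent to $\Psi_k(x)=0$, and $\Psi_k(0)<0<\Psi_k(s_k)$.

The function $y=\partial_xv_{k+1}$ satisfies $y'=-\lambda_ky+(\partial_x\lambda_k)w_k$ and $y(0)\ge0$. Since $\partial_x\lambda_k\ge\rho s_k^{d-2}$, it follows from (4) that
$$\Psi_k'(x)\ge\rho(1-\rho)s_k^{d-2}\lambda_1\cdots\lambda_{k-1}\int e^{-dt}\frac{t^k}{k!}\,dG(t)>0.\tag{6}$$
So there is exactly one root, and it lies in $(0,s_k)$.

Finally, let $s_\infty=\lim s_k$. The birth rates are bounded, so $v_k(t)\to s_\infty^d$. Then (3) gives $s_\infty=\rho s_\infty^d$, whence $s_\infty=0$. ∎

We write $f[z_0,\dots,z_j]$ for a divided difference.

**Proposition 2.** *Every service distribution satisfies*
$$\sum_{j>k}s_j\le\frac{\rho\lambda_kM_2(G)}{2(1-\rho)}.\tag{7}$$
*If it belongs to Class E or B, then the following also hold.*

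*(a) $e^{-Cd^k}\le s_k\le Ce^{-cd^k}$, uniformly for $\rho$ in a compact subset of $(0,1)$.*

*(b) $c\lambda_1\le W_G\le C\lambda_1$, uniformly for $0<\rho\le\rho_0<1$.*

*(c) For fixed $\rho$, any function $f$ and distinct $z_0,\dots,z_j\in\{\lambda_1,\dots,\lambda_k\}$,*
$$|f[z_0,\dots,z_j]|\le e^{Cd^k}\max_i|f(z_i)|.$$

**Proof.** Let $X$ have law $G$ and put $J(t)=E(X-t)^+$. Integrating (3) by parts gives
$$s_{j+1}=\rho s_{j+1}^d+\rho\lambda_j\int w_jJ\,dt.\tag{8}$$
Summing over $j\ge k$, we obtain
$$(1-\rho)\sum_{j>k}s_j\le\rho\lambda_k\int v_kJ\,dt.\tag{9}$$
This proves (7) and the upper bound in (b). The lower bound in (b) follows from (4) and (8) with $j=1$.

Put $L_k=\log(1/s_k)$. By (1), (4) and (8),
$$L_{k+1}\le(d-1)(L_1+\dots+L_k)+Ck^2.$$
Hence $L_1+\dots+L_k\le Cd^k$, which is the lower bound in (a).

For every $y>0$,
$$\rho\int v_kJ\,dt=\rho E\int_0^Xv_k(t)(X-t)\,dt\le ys_k+E[X^2;X>y].$$
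By the tail assumption, the last term is at most $s_k$ for $y=C(1+L_k)^C$. Thus (9) gives $s_{k+1}\le Cs_k^d(1+L_k)^C$. Also $s_k\le C/k$ by (7). So, beyond a bounded index,
$$L_{k+1}\ge dL_k-\sqrt{L_k}\ge\tfrac32L_k.$$
Therefore $\sum L_k^{-1/2}$ converges and $L_k\ge cd^k$, which proves (a).

The rates decrease strictly, and $\lambda_{k+1}/\lambda_k\le d(s_{k+1}/s_k)^{d-1}\to0$. Hence $|\lambda_i-\lambda_l|\ge c\lambda_l\ge e^{-Cd^l}$ for $i\ne l$. Lagrange's formula for the divided difference now gives (c). ∎

**Remark 1.** The equations in [15] use componentwise powers of the phase vector, although routing does not observe the phase. Their closed form therefore depends on the representation. For $d=2$ and an exponential law written with two identical, equally likely phases, it gives $s_2=\rho^3/2$ instead of $\rho^3$. We use the rates (1), as do [1, 5] and the later paper of Li and Lui [14]. Existence of the fixed point, uniqueness for $d=2$ and doubly exponential tails appear in [1, 5]. We included proofs because we need the precise forms above.

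## 3 An Interpolation Solution

In this section, we show that each level of the fixed point corresponds to one value of the Laplace transform. We then find optimal fits for Class E.

Let $F$ be a second service distribution. Quantities with superscript $F$ refer to $F$, and those without a superscript refer to $G$. Define
$$\Delta_k=\max_{j\le k}|s_j^F-s_j|,\qquad D_\rho(F)=\sum_{j\ge1}|s_j^F-s_j|.$$
The error in the expected sojourn time is at most $D_\rho(F)/\rho$.

The differences $\delta_j=v_j^F-v_j$ satisfy $\delta_1=0$ and
$$\delta_{j+1}'=\lambda_j(\delta_j-\delta_{j+1})+(\lambda_j^F-\lambda_j)w_j^F.\tag{10}$$
Here $|\delta_{j+1}(0)|\le d\Delta_{j+1}$ and $|\lambda_j^F-\lambda_j|\le d^2\Delta_{j+1}$. By induction,
$$|\delta_j(t)|\le(d+d^2t)\Delta_j.\tag{11}$$
This uses only (1) and (2), so it holds for any two nonincreasing sequences in $[0,1]$.

**Theorem 1.** *Let $F$ and $G$ be service distributions, considered at the same load. Then $\Delta_{k+1}=0$ if and only if $\hat F(\lambda_j)=\hat G(\lambda_j)$ for $1\le j\le k$. In general,*
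$$|\hat F(\lambda_k)-\hat G(\lambda_k)|\le\frac{2d^2}{1-\rho}\,\Delta_{k+1}.\tag{12}$$

**Proof.** The function $v_{j+1}$ is a linear combination of $1,e^{-\lambda_1t},\dots,e^{-\lambda_jt}$. If the transforms agree at $\lambda_1,\dots,\lambda_k$, then $s_1,\dots,s_{k+1}$ solve the first $k$ equations (5) for $F$. These are solved uniquely, one level at a time, so $\Delta_{k+1}=0$. It remains to prove (12), which gives the converse.

Put $\gamma_{k+1}=0$, $\gamma_k=1$, and $\gamma_j=\gamma_{j+1}\lambda_j/(\lambda_j-\lambda_k)$ for $j<k$. The function $u=\sum_{j\le k}\gamma_jw_j$ satisfies $u'=-\lambda_ku$ and $u(0)\ge(1-\rho)\gamma_1$. Summation by parts gives
$$u(0)e^{-\lambda_kt}=\gamma_1-\sum_{j=1}^k(\gamma_j-\gamma_{j+1})v_{j+1}(t).\tag{13}$$
The coefficients $\gamma_j-\gamma_{j+1}$ are positive and sum to $\gamma_1$. By (5) and (11), for $j\le k$,
$$\Big|\int v_{j+1}\,d(F-G)\Big|\le\int|\delta_{j+1}|\,dF+|(s_j^F)^d-s_j^d|\le(d^2+2d)\Delta_{k+1}.$$
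Integrating (13) against $F-G$ proves (12). ∎

Combining Theorem 1 with (7) and Proposition 2(a), we obtain the following for $G$ in either class. If $\hat F=\hat G$ at $\lambda_1,\dots,\lambda_k$, then
$$D_\rho(F)\le C(1+M_2(F))\,e^{-cd^k}.\tag{14}$$

**Theorem 2.** *Fix $\rho\in(0,1)$ and a service distribution $G$ in Class E. Some hyper-exponential service distribution of order $m$ reproduces $s_1,\dots,s_{2m-1}$, and no PH service distribution of order $m$ reproduces $s_1,\dots,s_{2m}$. Over all PH service distributions of order $m$,*
$$e^{-Cd^{2m}}\le\inf_FD_\rho(F)\le Ce^{-cd^{2m}}.$$
*Hence the least order that attains $D_\rho(F)\le\varepsilon$ is $\frac12\log_d\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

**Proof.** We have $\hat G(z)=E(1+z\xi)^{-1}$. Let $\Pi(x)=\prod_{j=1}^{2m-2}(1+\lambda_jx)$. Take the $m$-point Gauss rule for the measure $P(\xi\in dx)/\Pi(x)$. It has nodes $x_i>0$ and weights $\nu_i>0$, and it is exact up to degree $2m-1$.

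Let $F$ give weight $\nu_i\Pi(x_i)$ to the exponential law of mean $x_i$. Exactness for $\Pi$, $x\Pi$ and $\Pi/(1+\lambda_jx)$ shows that $F$ is a service distribution with $\hat F(\lambda_j)=\hat G(\lambda_j)$ for $j\le2m-2$. The Gauss rule underestimates the integral of a polynomial of degree $2m$ with positive leading coefficient. Applied to $x^2\Pi$, this gives $M_2(F)\le M_2(G)$. Theorem 1 and (14) prove both existence claims.

Now let $F$ be any PH service distribution of order $m$. Let $q(z)$ be a multiple of $\det(zI-T)$ whose coefficients have absolute sum one. Then $q^2\hat F$ is a polynomial of degree at most $2m-1$. Also, for $x>0$, the functions $q(z)^2/(1+zx)$ and $q(-1/x)^2/(1+zx)$ differ by such a polynomial in $z$. So, for any nodes in $[0,d]$,
$$\big(q^2(\hat G-\hat F)\big)[z_0,\dots,z_{2m}]=E\,\frac{\big(\xi^mq(-1/\xi)\big)^2}{\prod_{i=0}^{2m}(1+z_i\xi)}\ge e^{-Cm}.\tag{15}$$
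For the inequality, restrict $\xi$ to the interval in the definition of Class E. A polynomial of degree at most $m$ with absolute coefficient sum one has $L^2$ norm at least $e^{-Cm}$ there, as its Legendre expansion shows.

If $\Delta_{2m}=0$, the left side of (15) vanishes at the nodes $0,0,\lambda_1,\dots,\lambda_{2m-1}$, which is impossible. At the nodes $\lambda_1,\dots,\lambda_{2m+1}$, it is at most $e^{Cd^{2m}}D_\rho(F)$ by (12) and Proposition 2(c). This proves the lower bound. ∎

**Remark 2.** It is known that a queue with state-dependent arrivals can be solved from the values of $\hat G$ at the arrival rates; see Kerner [12] and [1, Lemma 4.1]. Our lower bounds rest on the quantitative converse (12). The quadrature is the classical construction of a multipoint Padé approximant. In Theorem 2, both $G$ and the constructed fit have decreasing hazard rates. By [4], their fixed points are therefore the limits of the $n$-server equilibria.

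## 4 The number of phases needed to match moments

In this section, we prove that $r$ moments of a law in Class B cost $\Theta(r^4)$ phases. Laws in this section need not have mean one. We begin with a construction that matches moments and transform values alike.

**Proposition 3.** *Let $G$ belong to Class B. Let $z_1=z_2=0$ and $z_3,\dots,z_N\ge0$, with $\sum z_i\le Z$. Let $V$ be the space of real solutions of $\prod_{i=1}^N(\partial+z_i)p=0$. There is a PH distribution $F$ of order at most $CN^4$ such that $M_2(F)\le C$ and $\int p\,dF=\int p\,dG$ for all $p\in V$. Here $C$ depends only on $G$ and $Z$.*

**Proof.** By adding zeros to the list, we may assume that $N$ is large. Let $\|\cdot\|$ be the norm of $L^1[a,b]$. We use the Markov inequality $\|q'\|\le C\ell^2\|q\|$ for polynomials of degree at most $\ell$ [10], and first extend it to $V$.

For $p\in V$, put $A=\max_{j<N}|p^{(j)}(a)|$. The differential equation and the bound $\prod_i(1+z_i/(2Z+1))-1<1$ give, by induction, $|p^{(j)}(a)|\le A(2Z+1)^j$ for all $j$.

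Let $q$ be the Taylor polynomial of $p$ at $a$ of degree $3N$. The Markov inequality and $|f(a)|\le C(\|f\|+\|f'\|)$ give $A\le(CN^2)^N\|q\|$. Therefore
$$\|p-q\|+\|p'-q'\|\le\frac{AC^N}{(3N)!}\le(C/N)^N\|q\|\le\tfrac12\|q\|.$$
It follows that $\|p'\|\le CN^2\|p\|$. Since $V$ is closed under differentiation,
$$\|p^{(j)}\|\le(CN^2)^j\|p\|,\qquad j\ge1.\tag{16}$$

Let $X$ have law $G$, let $\beta\ge4$, and put $K=\lceil\beta X\rceil$ and $m=\lceil\beta b\rceil$. Let $F_i$ be the Erlang law with $i$ stages of rate $\beta$. Given $X$, let $Y$ have law $F_K$. Since $-\log(1-u)-u\le u^2$ for $|u|\le1/2$,
$$E\big[e^{\pm\sqrt\beta(Y-K/\beta)}\mid X\big]\le e^{K/\beta}\le e^{b+1}.$$
As $|K/\beta-X|\le1/\beta$, we obtain $E[|Y-X|^j\mid X]\le Cj!\,\beta^{-j/2}$. Expand $p$ about $X$, and use (16) and both bounds on the density. For $\beta=C'N^4$ with $C'$ large,
$$E|p(Y)-p(X)|\le C\sum_{j\ge1}\big(CN^2\beta^{-1/2}\big)^jE|p(X)|\le\tfrac12E|p(X)|.$$

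Suppose that $\int p\,dF_i\ge0$ for all $1\le i\le m$. Then $E[p(Y)\mid X]\ge0$. So the negative part of $p(X)$ has mean at most $\frac12E|p(X)|$, and $\int p\,dG\ge0$.

By Farkas' lemma, there are $\alpha_i\ge0$ such that $F=\sum_{i\le m}\alpha_iF_i$ agrees with $G$ on $V$. The weights sum to one because $1\in V$. This mixture is represented by $m$ phases in series, and $M_2(F)\le m(m+1)/\beta^2\le C$. ∎

The lower bound comes from the right endpoint of the support. Matching $r$ moments forces the tail of $F$ to fall sharply within distance about $r^{-2}$ of $b$. We show that $m$ phases cannot produce such a fall over a distance much shorter than $m^{-1/2}$. To handle cycles, we use the following decomposition.

**Proposition 4.** *Every PH distribution of order $m$ is a finite mixture of laws of the following form: the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\kappa(x)\,dx/x$, where $\kappa$ is integrable and $0\le\kappa\le m$.*

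**Proof.** The cofactor expansion gives
$$[(zI-T)^{-1}]_{ij}=\sum_\sigma t_\sigma\,\frac{\det(zI-T_\sigma)}{\det(zI-T)}.$$
The sum is over self-avoiding paths $\sigma$ from $i$ to $j$. Here $t_\sigma\ge0$ is the product of the rates along $\sigma$, and $T_\sigma$ is $T$ with the states of $\sigma$ deleted.

Put $\kappa_\sigma(x)=\operatorname{tr}e^{xT}-\operatorname{tr}e^{xT_\sigma}$. The diagonal entries are return probabilities, which can only decrease when states are deleted. Hence $0\le\kappa_\sigma\le m$, and $\kappa_\sigma$ decays exponentially.

The logarithmic derivative of the determinant ratio is $-\int_0^\infty e^{-zx}\kappa_\sigma(x)\,dx$. So the ratio is a positive multiple of
$$\exp\Big(-\int_0^\infty(1-e^{-zx})\kappa_\sigma(x)\frac{dx}x\Big),$$
which is the transform of the stated Poisson sum. Finally, $\hat F(z)=\alpha(zI-T)^{-1}T^0$, where $\alpha$ and the exit rate vector $T^0$ are nonnegative. ∎

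**Proposition 5.** *Let $F$ be PH of order $m$. If $t\ge1/2$, $0<h\le10^{-6}m^{-1/2}$ and $H=h^{3/4}$, then*
$$\bar F(t)\le4\sqrt{\bar F(t-4h)\bar F(t+h)}+4\sqrt{\bar F(t+H)}+e^{-1/(4H)}.\tag{17}$$

**Proof.** The right side is concave in $F$. So we may assume that $F$ is the law of one Poisson sum $X$ from Proposition 4. Divide $(0,H]$ into blocks $(z,2z]$, where $z=2^{-i}H$ and $i\ge1$. Let $\Lambda_z$ be the mean number of points in a block.

*Case 1: for $u=h$ or $u=H$, some block has $z\le u$ and $\Lambda_zz^2\ge8u^2$.*

Put $j=\lceil u/z\rceil$. Then $\Lambda_z\ge2j^2$, and any $j$ points of the block have sum between $u$ and $4u$. Let $p_k$ be the probability that the block contains $k$ points.

If $k\le\Lambda_z$, then $p_k/p_{k+j}\le e^{j^2/\Lambda_z}\le2$. If $k>\Lambda_z$, then $p_{k-j}p_{k+j}/p_k^2\ge1-j^2/k\ge1/2$. Thus, with $p_k=0$ for $k<0$,
$$p_k\le2p_{k+j}+2\sqrt{p_{k-j}p_{k+j}}.$$
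Let $g_k(y)$ be the probability that $X>y$, given $k$ points in the block. Adding or removing $j$ points gives $g_k(t)\le g_{k+j}(t+u)$ and, for $k\ge j$, $g_k(t)\le g_{k-j}(t-4u)$. Summing over $k$ and using the Cauchy–Schwarz inequality,
$$\bar F(t)\le2\bar F(t+u)+2\sqrt{\bar F(t-4u)\bar F(t+u)}\le4\sqrt{\bar F(t-4u)\bar F(t+u)}.$$
This implies (17) for either value of $u$.

*Case 2: there is no such block.*

A block contributes at most $\min(mz,2z\Lambda_z)$ to the mean of $X$. So the sum $X_0$ of the points in $(0,H]$ satisfies
$$EX_0\le\sum_{z\le h}\min\Big(mz,\frac{16h^2}z\Big)+\sum_{z>h}\frac{16H^2}z\le16h\sqrt m+32\sqrt h\le\frac18.$$
Here the first sum was split at $z=4h/\sqrt m$. Since $e^y-1\le2y$ on $[0,1]$, we have $Ee^{X_0/H}\le e^{1/(4H)}$. Hence $P(X_0>t)\le e^{-1/(4H)}$.

Now let $K$ count the points above $H$, and define $p_k$ and $g_k$ for this count. For $k\ge1$, we have $p_k^2\le2p_{k-1}p_{k+1}$ and $g_k(t)\le\sqrt{g_{k+1}(t+H)}$. The Cauchy–Schwarz inequality gives $P(X>t,K\ge1)\le\sqrt{2\bar F(t+H)}$. Adding the two bounds proves (17). ∎

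**Theorem 3.** *Let $G$ belong to Class B. There are constants $c,C,C_0>0$, depending only on $G$, such that for every $r\ge1$:*

*(a) some PH distribution of order at most $Cr^4$ has the same first $r$ moments as $G$;*

*(b) every PH distribution $F$ with $|M_j(F)-M_j(G)|\le e^{-C_0r}$ for $1\le j\le r$ has order at least $cr^4$.*

**Proof.** Part (a) is Proposition 3 with $N=r+1$ and all $z_i=0$.

For (b), we may assume that $r$ is large and, after rescaling, that $b=1$. Let $P_j$ be the Chebyshev polynomials of the first kind, and define the Fejér kernel
$$q_\ell(x)=\ell^{-2}\sum_{i,j=1}^{\ell}P_{|i-j|}(2x-1),\qquad q_\ell(1-\sin^2\varphi)=\Big(\frac{\sin\ell\varphi}{\ell\sin\varphi}\Big)^2.$$
It is nonnegative on $[0,1]$ and nondecreasing on $[1,\infty)$. For $0<y\le1$,
$$1-\ell^2y\le q_\ell(1-y)\le\min\Big(1,\frac1{\ell^2y}\Big),\qquad q_\ell(1+y)\ge ce^{c\ell\sqrt y}.\tag{18}$$
The two lower bounds follow from $P_j(1-2y)\ge1-2j^2y$ and $P_j(1+2y)=\cosh(2j\operatorname{arsinh}\sqrt y)$.

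Put $\ell=\lfloor r/8\rfloor$, $t=1-A\ell^{-2}$ and $h=2A\ell^{-2}$. Here $A$ is a large constant, $r$ is large in terms of $A$, and $c,C$ do not depend on $A$. Every polynomial integrated below has degree at most $r$ and absolute coefficient sum at most $e^{Cr}$. For large $C_0$, its integrals under $F$ and $G$ therefore differ by at most $e^{-r}$.

By (18), $\int q_\ell^2\,dF\le C\ell^{-2}$. Hence
$$\bar F(1+y)\le C\ell^{-2}e^{-c\ell\sqrt y},\qquad0<y\le1.\tag{19}$$
With $\ell'=\lfloor\ell/(5\sqrt A)\rfloor$, we have $q_{\ell'}\ge1/2$ on $[t-4h,\infty)$. Integrating $q_{\ell'}^2$ gives
$$\bar F(t-4h)\le CA\ell^{-2}.\tag{20}$$
Next let $p(x)=(x-t)q_\ell(x)^4$. By (18) and the bounds on the density,
$$\int p\,dG\ge(cA-C)\ell^{-4},\qquad\int p^2\,dG\le CA^2\ell^{-6}.$$
Since $p\le0$ on $[0,t]$, the Cauchy–Schwarz inequality gives, for large $A$,
$$\bar F(t)\ge\Big(\int p\,dF\Big)^2\Big/\int p^2\,dF\ge c\ell^{-2}.\tag{21}$$

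Suppose that the order of $F$ satisfies $m\le10^{-12}h^{-2}$. Substitute (19)–(21) into (17). Since $t+H\ge1+H/2$, the second term of (17) is $O(e^{-c\ell^{1/4}})$. We obtain
$$c\ell^{-2}\le C\sqrt A\,e^{-c\sqrt A}\,\ell^{-2}+o(\ell^{-2}).$$
This fails for a large fixed $A$ and all large $r$. Hence $m>10^{-12}\ell^4/(4A^2)$. ∎

**Remark 3.** O'Cinneide [17], extending Aldous and Shepp [2], proved that a PH law of order $m$ dominates the $m$-stage Erlang law of the same mean in convex order. Applied to the $r$th moment of a bounded law, this gives a lower bound linear in $r$. Erlang mixtures are a standard tool for moment matching [6, 11], and Proposition 3 supplies the bound on their order. Inequalities of the type (16) are known for exponential sums; see Erdélyi [7]. Proposition 4 is a form of the decomposition of a Markov path into its loop erasure and a Poisson family of loops; see Le Jan [13].

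## 5 Optimal convergence to the fixed point

In this section, we find how fast the error of the best fit decreases with its order for Class B. We treat first one load and then a range of loads.

For $\theta>0$, let $F_\theta(dx)=e^{-\theta x}F(dx)/\hat F(\theta)$. If $F$ is PH of order $m$, then so is $F_\theta$. Indeed, conditioning the chain to be absorbed before an independent exponential time gives a Markov chain on the same states.

**Theorem 4.** *Fix $\rho\in(0,1)$ and a service distribution $G$ in Class B. The least order of a PH service distribution that reproduces $s_1,\dots,s_k$ is $\Theta(k^4)$. The least order that attains $D_\rho(F)\le\varepsilon$ is $\Theta((\log\log(1/\varepsilon))^4)$ as $\varepsilon\to0$.*

**Proof.** Since $\sum\lambda_j<\infty$, Proposition 3 applies to the nodes $0,0,\lambda_1,\dots,\lambda_k$ with a constant independent of $k$. Theorem 1 and (14) give both upper bounds.

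For both lower bounds, it suffices to show that, for large $r$, the condition $\Delta_{3r+1}\le\exp(-d^{4r})$ forces order at least $cr^4$. Put $\theta=\lambda_{2r}$ and $\mu_j=\int x^je^{-\theta x}\,dF$ for $0\le j\le r$. By the mean value theorem for divided differences,
$$(-1)^jj!\,\hat F[z_0,\dots,z_j]=\int x^je^{-\zeta x}\,dF$$
for some $\zeta$ between the extreme nodes. This quantity is at most $\mu_j$ at the nodes $\lambda_{2r-j},\dots,\lambda_{2r}$. It is at least $\mu_j$ at the nodes $\lambda_{2r},\dots,\lambda_{2r+j}$.

For either set of nodes, the corresponding quantity for $G$ is within $\lambda_rb^{j+1}$ of $M_j(G)$. By (12) and Proposition 2,
$$|\mu_j-M_j(G)|\le\lambda_rb^{j+1}+r!\,e^{Cd^{3r}}e^{-d^{4r}}\le e^{-cd^r}.$$
Thus the moments $\mu_j/\mu_0$ of $F_\theta$ satisfy the hypothesis of Theorem 3(b) for large $r$. ∎

Now fix $\rho_0<1$. We measure the error of a fit over all loads up to $\rho_0$ by
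$$\mathcal E_1(F)=\sup_{0<\rho\le\rho_0}D_\rho(F)\qquad\text{or}\qquad\mathcal E_2(F)=\sup_{0<\rho\le\rho_0}\Big|\frac{W_F}{W_G}-1\Big|.$$
Errors at different levels could cancel in $\mathcal E_2$. The next proposition controls this cancellation in light traffic. For $F$ with finite second moment, put
$$\phi(z)=\frac{\hat F(z)-\hat G(z)}{z^2},\qquad\phi^*(z)=\sup_{0<y\le z}|\phi(y)|.$$
The function $\phi$ is bounded, and $\phi(0+)=(M_2(F)-M_2(G))/2$.

**Proposition 6.** *Let $F$ and $G$ be service distributions, with $G$ in Class B and $M_2(F)\le M$. There is $\rho_*>0$, depending only on $G$, $d$ and $M$, such that for $\rho\le\rho_*$,*
$$D_\rho(F)\le2\rho\lambda_1\phi^*(\lambda_1),\qquad|W_F-W_G|\ge\lambda_1\Big(\tfrac12|\phi(\lambda_1)|-\tfrac14\phi^*(\lambda_1)\Big).\tag{22}$$

**Proof.** By (7), $D_\rho(F)$ is finite. By (3),
$$s_k^F-s_k=\eta_k+\rho\int\delta_k\bar F\,dt,\qquad\text{where }\eta_k=\rho\int v_k(\bar F-\bar G)\,dt.$$
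From (10), for almost every $t$,
$$|\delta_{k+1}|'\le\lambda_k(|\delta_k|-|\delta_{k+1}|)+d^2D_\rho(F)w_k^F.$$
Sum over $k$. Since $\delta_1=0$, the rates decrease and $\sum w_k^F\le1$, we obtain $\sum_k|\delta_k(t)|\le(d+d^2t)D_\rho(F)$. So, for small $\rho$,
$$\sum_k|s_k^F-s_k-\eta_k|\le\rho(d+d^2M/2)D_\rho(F)\le D_\rho(F)/25.\tag{23}$$

Write $w_k=\sum_{j\le k}c_{kj}e^{-\lambda_jt}$. We have $v_{k+1}'=\lambda_kw_k$ and $\int e^{-zt}(\bar F-\bar G)\,dt=-z\phi(z)$. As the means agree,
$$\eta_1=0,\qquad\eta_{k+1}=\rho\lambda_k\sum_{j\le k}c_{kj}\phi(\lambda_j).$$
In particular, $\eta_2=\rho\lambda_1(1-s_2^d)\phi(\lambda_1)$.

Since $J\le b\bar G$, inequality (9) gives $s_{k+1}\le C\rho s_k$ for $\rho\le1/2$. So, for small $\rho$, we have $\lambda_{k+1}\le\lambda_k/50$ for all $k$. The equation for $w_k$ then gives
$$|c_{kj}|=\frac{\lambda_{k-1}|c_{k-1,j}|}{\lambda_j-\lambda_k}\le2|c_{k-1,j}|\quad(j<k),\qquad|c_{kk}|\le1+\sum_{j<k}|c_{kj}|.$$
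Thus $\sum_j|c_{kj}|\le5^{k-1}$, and $\sum_{k\ge3}|\eta_k|\le\rho\lambda_1\phi^*(\lambda_1)/9$. Together with (23), this proves the first inequality in (22). The second follows from
$$\rho|W_F-W_G|\ge|\eta_2|-\big(\tfrac19+\tfrac2{25}\big)\rho\lambda_1\phi^*(\lambda_1).\qquad∎$$

**Theorem 5.** *Fix $\rho_0\in(0,1)$ and a service distribution $G$ in Class B. Let $\mathcal E$ be $\mathcal E_1$ or $\mathcal E_2$. As $\varepsilon\to0$:*

*(a) the least $r$ such that every service distribution $F$ sharing the first $r$ moments of $G$ has $\mathcal E(F)\le\varepsilon$ is $\Theta(R(\varepsilon))$;*

*(b) the least order of a PH service distribution with $\mathcal E(F)\le\varepsilon$ is $\Theta(R(\varepsilon)^4)$.*

**Proof.** *Upper bounds.* Suppose that the first $r$ moments agree, with $r$ large, and put $\tau=2(2db)^r/r!$. By (2), the $r$th derivative of $v_k^F$ is bounded by $(2d)^r$ on $[0,\infty)$. Taylor's formula gives
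$$\phi^*(d)\le\tau,\qquad\Big|\int v_k^F\,d(F-G)\Big|\le\tau.$$
Apply Proposition 6 with $M=M_2(G)$ and $\rho_*\le\rho_0$. With Proposition 2(b), it shows that both errors are at most $C\tau$ for $\rho\le\rho_*$.

Let $\rho_*\le\rho\le\rho_0$, and put $x=\min(s_{k+1}^F,s_k)$. The sequence $(s_1,\dots,s_k,x)$ is within $\Delta_k$ of $(s_1^F,\dots,s_{k+1}^F)$ in every coordinate. Hence (5) and (11) give $|\Psi_k(x)|\le2d^2\Delta_k+\tau$. By (6) and Proposition 2(a), $\Psi_k'\ge e^{-Cd^k}$. Therefore
$$\Delta_{k+1}\le e^{Cd^k}(\Delta_k+\tau).$$
Since $\Delta_1=0$, it follows that $\Delta_k\le e^{C_1d^k}\tau$ for a constant $C_1$.

Choose the largest $k$ with $e^{C_1d^k}\le\tau^{-1/2}$. Then $s_k\le C\tau^c$, and (7), applied to both laws, gives
$$D_\rho(F)\le k\Delta_k+C(s_k+\Delta_k)\le C\tau^c.$$
On this range of loads, $\rho W_G$ is bounded below. So $\mathcal E(F)\le Ce^{-cr\log r}$ for both errors. This proves the upper bound in (a), and Theorem 3(a) gives the upper bound in (b).

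*Lower bounds.* Let $F$ be PH with $\mathcal E(F)\le\varepsilon\le1$. We first show that
$$|\hat F-\hat G|\le C\varepsilon\quad\text{on }(0,z_0],\tag{24}$$
where $z_0>0$ does not depend on $F$. By (6) and the implicit function theorem, $\lambda_1$ is continuous in $\rho$, and it tends to zero with $\rho$. So it maps each interval $(0,\rho']$ with $\rho'<1$ onto an interval $(0,z_0]$. For $\mathcal E_1$, claim (24) now follows from (12).

For $\mathcal E_2$, Proposition 2(b) gives $|W_F-W_G|\le C\varepsilon\lambda_1$. Letting $\rho\to0$ in (22) gives $|\phi(0+)|\le C\varepsilon$, and so $M_2(F)\le C$. We may therefore choose $\rho_*\le\rho_0$ independently of $F$. Taking the supremum over $\rho\le\rho_*$ in (22) gives $\phi^*(z_0)/4\le C\varepsilon$, which proves (24).

The function $f=\hat F-\hat G$ is analytic and bounded by $2$ in the right half-plane. Put $\theta=z_0/2$, and apply the two-constants theorem in the half-plane slit along $(0,z_0]$. It gives $|f|\le C\varepsilon^c$ on the disc $|z-\theta|\le\theta/2$. By Cauchy's estimate, for a small constant $c'>0$,
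$$|f^{(j)}(\theta)|\le C^{j+1}j!\,\varepsilon^c\le\varepsilon^{c/2},\qquad0\le j\le r:=\lfloor c'R(\varepsilon)\rfloor.$$
The law $G_\theta$ is a fixed member of Class B, and $r=o(\log(1/\varepsilon))$. So, for small $\varepsilon$, Theorem 3(b) applies to $F_\theta$ and $G_\theta$. The order of $F$ is thus at least $cR(\varepsilon)^4$.

Finally, suppose that $r$ moments guarantee error at most $\varepsilon$. Then the fit of Theorem 3(a) attains this error, so $Cr^4\ge cR(\varepsilon)^4$. This proves the lower bound in (a). ∎

## 6 Numerical examples

In this section, we compare interpolation with the three-moment fit. We also show that bounded support alone does not suffice for Theorem 4.

**Example one** (Gamma Distribution). Take $d=2$, $\rho=0.9$ and $\hat G(z)=(1+2z)^{-1/2}$. Solving (5) gives $\lambda_1\approx1.518$ and $\lambda_2\approx1.280$. The two fits below both have order two.

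| Law | Laplace transform | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| Gamma | $(1+2z)^{-1/2}$ | 0.9 | 0.7863 | 0.6361 |
| Three-moment fit | $\dfrac{1+z}{1+2z+0.5z^2}$ | 0.9 | 0.7805 | 0.6275 |
| Fit of Theorem 2 (rounded) | $\dfrac{1+0.6787z}{1+1.6787z+0.2302z^2}$ | 0.9 | 0.7863 | 0.6361 |

By Theorem 2, no fit of order two also reproduces $s_4$. Our bounds on the total error are asymptotic in the order, so they do not rank these two fits on the deeper levels.

**Example two** (Constant Service Time). Let $G$ be the point mass at one, and fix $\rho$. By O'Cinneide's theorem, stated in Remark 3, every PH service distribution of order $m$ satisfies $\hat F(z)\ge(1+z/m)^{-m}$. Hence (12) gives
$$D_\rho(F)\ge\frac{1-\rho}{2d^2}\Big[(1+\lambda_1/m)^{-m}-e^{-\lambda_1}\Big]\ge\frac cm.$$
Constant service therefore needs at least $c/\varepsilon$ phases. In contrast, a uniform law on any fixed interval centered at one needs only $\Theta((\log\log(1/\varepsilon))^4)$.

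## 7 Concluding remarks

We have found matching upper and lower bounds on the order of a PH fit of the supermarket fixed point, for two classes of service times. At one load, the optimal rates are attained by interpolating the Laplace transform at the arrival rates $\lambda_k$. For Class B and all loads up to $\rho_0<1$, they are attained by matching moments.

Three questions remain. Our constants are not uniform as the load tends to one. Laws such as the lognormal lie outside both classes. Finally, our results concern the fixed point, and we do not claim that it describes the $n$-server equilibrium beyond the cases in Remark 2.
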